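# How Many Policies Does Disagreement Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement-regularized imitation learning trains a few policies on expert data and then uses reinforcement learning to seek out states where they agree. We ask how many policies are needed so that this search is not fooled by chance agreement. Consider horizon $T$, $A$ actions, and a training procedure that never produces a given wrong action with probability close to one. Let $m\le T$ measure how dependent one policy's predictions are along a trajectory. We prove that $\Theta(m\log A+\log\log T)$ policies are necessary and sufficient to remove compounding error, whatever the number of states. With one policy, the best guarantee multiplies the supervised error by $\Theta(T)$. With two, the factor is $\Theta(\min\{T,m\log(AT)\})$. We determine the whole tradeoff, up to constants and a factor of two in the ensemble size. The upper bound uses one fixed cost and needs no coverage coefficient. The lower bound holds for every method that sees the ensemble and the true dynamics.

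## 1 Introduction

A policy cloned from demonstrations can leave the expert's distribution after a single mistake, and its error rate can then grow by a factor of the horizon (Ross & Bagnell, 2010). The DRIL algorithm of Brantley, Sun & Henaff (2020) counters this by training an ensemble of clones and minimizing their variance with reinforcement learning (RL). Their experiments use five clones, as does recent follow-up work (Petrazzini & Antonelo, 2026).

It is not clear why five should be enough. Five policies guessing between two actions are unanimous at one state in sixteen, and RL searches exponentially many trajectories for exactly such states. The analysis of DRIL does not resolve this, because it depends on the smallest realized variance over all uncovered states. One chance agreement makes that bound infinite, and excluding all chance agreements takes an ensemble that grows with the state space.

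We show that they need not be excluded. To reach a long run of chance agreements, an agent has to select it from many alternatives, and a fixed cost can charge for that selection. Our cost charges little for overruling a divided ensemble and about $\log(AT)$ for overruling a unanimous one. The resulting guarantee does not depend on the number of states, and a matching lower bound shows that no other use of the ensemble does better. We also show that DRIL's variance objective can be exploited, and that simply averaging the members' losses can require exponentially more members.

## 2 Preliminaries

We consider an MDP with a finite state space $\mathcal S$, actions $\{1,\dots,A\}$ with $A\ge2$, and horizon $T\ge2$. The state may include the time step. The expert $\pi^\star$ is deterministic. Logarithms are natural unless a base is shown. The on-policy and supervised errors of a policy are

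$$
J_{\exp}(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=1}^T\mathbb I\{a_t\ne\pi^\star(s_t)\},\qquad
J_{\rm BC}(\pi)=\frac1T\,\mathbb E_{\pi^\star}\sum_{t=1}^T\big(1-\pi(\pi^\star(s_t)|s_t)\big).
$$

Let $d_\pi$ be the average state distribution of $\pi$. Let $J_{\rm C}$ be the expected total task cost, which the learner does not know, and let $Q_t^{\pi^\star}$ be the expert's Q-function for that cost.

**Theorem 1** (Ross et al., 2011). *If $Q^{\pi^\star}_t(s,a)-Q^{\pi^\star}_t(s,\pi^\star(s))\le u$ for all $t,s,a$, then $J_{\rm C}(\pi)-J_{\rm C}(\pi^\star)\le uTJ_{\exp}(\pi)$.*

For the task cost $\mathbb I\{a\ne\pi^\star(s)\}$ this is an equality with $u=1$. Both upper and lower bounds on $J_{\exp}$ therefore give regret bounds. A union bound over the first departure from the expert gives the usual guarantee for behavioral cloning:

$$
J_{\exp}(\pi)\le TJ_{\rm BC}(\pi).\tag{1}
$$

We condition on the demonstrations throughout. Randomized training, for example by bootstrapping, then defines a distribution $\mu$ over deterministic policies. The ensemble consists of $E$ independent draws $\pi_1,\dots,\pi_E$ from $\mu$. A member with stochastic outputs can be made deterministic by sampling one action per state. We write

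$$
p(a|s)=\Pr_{h\sim\mu}[h(s)=a],\qquad \delta(s)=1-p(\pi^\star(s)|s),\qquad \epsilon=\mathbb E_{h\sim\mu}J_{\rm BC}(h)=\mathbb E_{s\sim d_{\pi^\star}}\delta(s).
$$

## 3 Algorithm

Our cost has two terms. The first counts the members that reject an action. The second charges the agent for the freedom it uses in choosing that action.

Let $E\ge2$, and form two disjoint halves of $n=\lfloor E/2\rfloor$ members each. For half $j\in\{1,2\}$, let $f_j(a|s)$ be the fraction voting for $a$. Let $b_j(s)$ be the most popular action, with ties broken by index, and put $g_j(s)=1-f_j(b_j(s)|s)$. This is DRIL's disagreement signal up to a factor of two, since the total variance $\sum_af_j(a|s)(1-f_j(a|s))$ lies between $g_j(s)$ and $2g_j(s)$.

Define the *selection charge*

$$
\ell_j(s,a)=\begin{cases}g_j(s)&\text{if }a=b_j(s),\\[2pt] \log\dfrac{2A}{g_j(s)+1/T}&\text{otherwise.}\end{cases}
$$

The algorithm takes parameters $\beta\in(0,1/2]$ and $m\in\{1,\dots,T\}$, explained in Section 4.1. With $w=m/(\beta n)$, the cost is

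$$
c=c_1+c_2,\qquad c_j(s,a)=\min\Big\{T,\ \frac{1-f_j(a|s)}{\beta}+w\,\ell_j(s,a)\Big\}.\tag{2}
$$

**Algorithm 1**

1. Train $\pi_1,\dots,\pi_E$ independently on the demonstrations.
2. If $1/\beta+w\log(A/\beta)>T$, return $\hat\pi=\pi_1$.
3. Otherwise, return a deterministic, time-dependent policy $\hat\pi$ that is greedy for the optimal Q-function of the cost $c$.

As in DRIL, the cost is fixed before any interaction with the environment, and the expert is never queried. Step 2 covers the range in which no method improves on (1) by more than a constant.

## 4 Analysis

### 4.1 Compounding Coefficient

No ensemble can detect a mistake that training reproduces every time. Our first assumption excludes such mistakes, and Proposition 1 will relax it.

**Assumption 1** (Diversity). *For every state $s$ and every $a\ne\pi^\star(s)$, we have $p(a|s)\le1-\beta$.*

The expert's action need not be the most likely one, and it may have probability zero.

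**Assumption 2** (Dependence). *For every feasible state sequence $s_1,\dots,s_T$, the time steps can be split into $m$ possibly empty classes so that, for $h\sim\mu$, the variables $h(s_t)$ within each class are mutually independent.*

Assumption 2 always holds with $m=T$. Suppose the states are grouped into cells on which $h$ is randomized independently, and no trajectory spends more than $m$ steps in one cell. Then it holds with that $m$: put the $i$-th visit to each cell in class $i$. In particular, training a separate predictor for each time step gives $m=1$, however each predictor generalizes across states.

**Definition 1.** *A planner is any randomized map from the dynamics and the ensemble to a possibly history-dependent policy. For given $A,T,\beta,m$, the compounding coefficient is*

$$
\kappa^\star(E)=\inf_{\text{planners}}\ \sup\ \frac{\mathbb E\,J_{\exp}(\hat\pi)}{\epsilon},
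$$

*where the supremum is over MDPs, experts and distributions $\mu$ that satisfy Assumptions 1 and 2 and have $\epsilon>0$.*

Planners may use unlimited computation and interaction, but they see $\mu$ only through the ensemble. We will show that $\kappa^\star$ is governed by

$$
\Phi(E)=\min\Big\{T,\ \frac1\beta+\frac{m\log(A/\beta)}{\beta E}\Big\}+(1-\beta)^E\min\Big\{T,\ \frac{m\log T}{\beta E}\Big\}.
$$

**Example 1.** DRIL's guarantee uses the coefficient $\kappa=\min_{\mathcal U}\alpha(\mathcal U)/\beta(\mathcal U)$. Here $\alpha(\mathcal U)=\sup_\pi\max_{s\in\mathcal U}d_\pi(s)/d_{\pi^\star}(s)$, and $\beta(\mathcal U)$ is the smallest realized variance outside $\mathcal U$. In this paper the supremum is over all policies.

Suppose there are $W$ reachable states that the expert never visits, and members toss independent fair coins at each of them. With probability at least $1-\exp(-2^{1-E}W)$, the ensemble is unanimous at one of these states. Including that state in $\mathcal U$ gives $\alpha(\mathcal U)=\infty$, and excluding it gives $\beta(\mathcal U)=0$. So that guarantee needs $E=\Omega(\log W)$.

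### 4.2 Regret Bound

Proofs are given in Appendix A. It is convenient to draw the environment's randomness in advance. Let $\omega$ consist of the initial state and an independent successor state for each triple $(t,s,a)$, all independent of the ensemble. Given $\omega$, each of the $A^T$ action sequences determines a trajectory $\tau$.

Write $c(\tau)$ for the total cost of $\tau$. Let $M(\tau)$ be the number of steps at which $a_t\ne\pi^\star(s_t)$ and $p(a_t|s_t)\le1-\beta$. Under Assumption 1, this counts all mistakes. The first lemma says that the cost controls the mistakes on all trajectories at once.

**Lemma 1.** *Under Assumption 2, for each $j\in\{1,2\}$ there is a random variable $Y_j\ge0$ with $\mathbb E[Y_j\mid\omega,\text{half }j]\le2w$ such that*

$$
M(\tau)\le2c(\tau)+Y_j\qquad\text{for all }\tau.
$$

The second says that the expert pays little, although it sometimes has to overrule the ensemble.

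**Lemma 2.** *Suppose Assumption 1 holds and Algorithm 1 reaches step 3. Then $\mathbb E\,c_j(s,\pi^\star(s))\le9\,\Phi(n)\,\delta(s)$ for all $s$ and $j$.*

The remainder $Y_j$ does not shrink with $\epsilon$. The third lemma removes it for the policy we return. Let $\hat\tau$ and $\tau^\star$ be the trajectories of $\hat\pi$ and $\pi^\star$ under $\omega$.

**Lemma 3.** *Suppose Assumption 2 holds and Algorithm 1 reaches step 3. Then $\mathbb E\,M(\hat\tau)\le10\,\mathbb E\,c(\tau^\star)$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $E\ge2$, Algorithm 1 satisfies*

$$
\mathbb E\,J_{\exp}(\hat\pi)\le180\,\Phi(\lfloor E/2\rfloor)\,\epsilon.
$$

*Under the hypothesis of Theorem 1, its expected regret is at most $180\,\Phi(\lfloor E/2\rfloor)\,u\epsilon T$.*

Only Lemma 3 uses exact planning. If step 3 returns any policy whose expected total cost is within $\xi$ of optimal, then Lemmas 1 and 2 bound its expected number of mistakes by $36\,\Phi(n)\epsilon T+2\xi+2w$.

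Like DRIL's analysis, ours can allow systematic mistakes on a set that the expert covers.

**Proposition 1.** *Suppose Assumption 2 holds, Assumption 1 holds at all states outside $\mathcal U$, and $\alpha(\mathcal U)<\infty$. Then Algorithm 1 satisfies*

$$
\mathbb E\,J_{\exp}(\hat\pi)\le\Big(2\alpha(\mathcal U)+\frac{20}\beta+\frac{60\,m\log(2AT)}{\beta\lfloor E/2\rfloor}\Big)\epsilon.
$$

Coverage and diversity now enter as a sum, where DRIL's bound has their product. Also, $\beta$ is a property of the training procedure, so chance agreements do not affect it.

### 4.3 Lower Bound

**Theorem 3.** *There is a universal constant $c_0>0$ such that $\kappa^\star(E)\ge c_0\,\Phi(E)$ for all $E\ge1$ and all $A,T,\beta,m$. Moreover, $\kappa^\star(1)\ge(T-1)/2$.*

The proof hides one corridor in which the members are right among many in which they guess. With enough corridors, some of the guesses are unanimous too. The $\log T$ term comes from hiding the corridor's entrance in time. This works only when every member misses the entrance, which has probability $(1-\beta)^E$.

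**Corollary 1.** *Fix $\beta$, and let the constants below depend on it.*

1. *$\kappa^\star(1)=\Theta(T)$ and $\kappa^\star(2)=\Theta(\min\{T,\ m\log(AT)\})$.*
2. *For every sufficiently large constant $k_0$ and all sufficiently large $T$, the smallest $E$ with $\kappa^\star(E)\le k_0$ is*
$$
\Theta(m\log A+\log\log T),
$$
*where the constants may also depend on $k_0$.*

When $m=1$, adding a second member reduces the compounding factor from $T$ to $O(\log(AT))$. When $m=T$, an ensemble of any fixed size gains only a constant over behavioral cloning in the worst case, and $\Theta(T\log A)$ members are needed to remove compounding.

## 5 Related Work

The closest work is Brantley et al. (2020), from whom we take the idea of minimizing a fixed ensemble cost and the coefficient $\alpha(\mathcal U)$. Their analysis allows stochastic experts and restricted policy classes, which ours does not. DAgger (Ross et al., 2011) obtains $O(u\epsilon T)$ regret by querying the expert, with $\epsilon$ measured on the learner's own states.

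A separate line of work counts demonstrations or annotations. It covers tabular problems (Rajaraman et al., 2020), simulator access (Swamy et al., 2022), general realizable classes (Foster et al., 2024), and state-wise queries (Li & Zhang, 2025). We instead treat supervised training as a black box with error $\epsilon$ and count how many times it must be run. We know of no earlier upper bound for this problem that is independent of the state space, and of no earlier lower bound.

Ensemble size has been studied empirically in offline RL (Ghasemipour et al., 2022) and in reward overoptimization (Coste et al., 2023). Janz et al. (2024) show that small ensembles suffice for exploration in linear bandits, where the required size grows with the dimension.

Our proofs use several existing ideas. Lemma 1 is an Occam bound in the PAC-Bayes tradition (McAllester, 1999), with trajectories as hypotheses and members as samples. Building a prior from part of the sample appears in Ambroladze et al. (2006), and Mhammedi et al. (2019) use two halves symmetrically. Applying Hölder's inequality over independent classes follows Janson (2004) and Ralaivola et al. (2010). Drawing transitions in advance follows Kearns et al. (1999). The lower bound is in the spirit of planted-path detection (Arias-Castro et al., 2008). The new ingredients are the disagreement-dependent charge, the removal of the remainder in Lemma 3, and the matching constructions.

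## 6 Conclusion

The ensemble size needed for imitation by disagreement is linear in the dependence along a trajectory, logarithmic in the number of actions, and doubly logarithmic in the horizon. It does not grow with the number of states, and one fixed cost attains it.

Our bounds leave a factor of two in the exponent of the last term of $\Phi$. The algorithm also needs valid values of $m$ and $\beta$, and we have not tested it experimentally. Adapting to these parameters, handling stochastic experts, and measuring the effective $m$ of neural ensembles are natural next steps.

## A Proofs

### A.1 Upper Bound

**Proof of Lemma 1.** Let $j'$ denote the other half. Condition on $\omega$ and half $j$. This fixes all trajectories, their counts $M(\tau)$, and the function $\ell_j$.

Since $e^{-g}\le1-g/2$ on $[0,1]$, every state satisfies

$$
\sum_ae^{-\ell_j(s,a)}\le e^{-g_j(s)}+\frac{g_j(s)+1/T}2\le1+\frac1{2T}.
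$$

Write $\ell_j(\tau)=\sum_t\ell_j(s_t,a_t)$. The state $s_t$ depends only on earlier actions, so summing over $a_T,a_{T-1},\dots,a_1$ in turn gives

$$
\sum_\tau e^{-\ell_j(\tau)}\le\Big(1+\frac1{2T}\Big)^T\le e^{1/2}.\tag{3}
$$

Fix $\tau$, draw $h\sim\mu$, and put $X_t=\mathbb I\{h(s_t)\ne a_t\}$. Then $\mathbb Ee^{-X_t}=1-(1-e^{-1})\mathbb EX_t\le e^{-\mathbb EX_t/2}$, and $\sum_t\mathbb EX_t\ge\beta M(\tau)$. Let $I_1,\dots,I_m$ be the classes from Assumption 2. Hölder's inequality gives

$$
\mathbb E\,e^{-\frac1m\sum_tX_t}\le\prod_{i=1}^m\Big(\mathbb E\,e^{-\sum_{t\in I_i}X_t}\Big)^{1/m}=\prod_t\big(\mathbb Ee^{-X_t}\big)^{1/m}\le e^{-\beta M(\tau)/(2m)}.
$$

Put $R(\tau)=\beta^{-1}\sum_t(1-f_{j'}(a_t|s_t))$. Multiplying the last bound over the $n$ independent members of half $j'$ gives

$$
\mathbb E\,e^{-R(\tau)/w}\le e^{-M(\tau)/(2w)}.\tag{4}
$$

By (3) and (4), the variable

$$
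Z_j=\sum_\tau\exp\Big(-\frac12-\ell_j(\tau)+\frac{M(\tau)}{2w}-\frac{R(\tau)}w\Big)
$$

has conditional mean at most 1. Set $Y_j=w(1+2\max\{0,\log Z_j\})$. Since $\max\{0,\log z\}\le z/e$, the conditional mean of $Y_j$ is at most $2w$. Each summand is at most $Z_j$, so every $\tau$ satisfies

$$
M(\tau)\le2w\,\ell_j(\tau)+2R(\tau)+Y_j.
$$

If the cap in (2) is never active along $\tau$, then $w\ell_j(\tau)+R(\tau)\le c(\tau)$ and the claim follows. Otherwise $c(\tau)\ge T\ge M(\tau)$. ∎

**Proof of Lemma 2.** Drop $s$ and $j$ from the notation, and write $a^\star=\pi^\star(s)$. Let $N_a=n(1-f(a))$ be the number of votes against $a$. Put $\Lambda=\min\{T,w\log T\}$ and

$$
\varphi(k)=w\log\frac{4An}{k+1}+\Lambda\,\mathbb I\{k=0\},\qquad 0\le k\le n.
$$

This function is nonnegative and nonincreasing.

If $b=a^\star$, then $\ell(a^\star)=1-f(a^\star)$. If $b\ne a^\star$ and $N_b\ge1$, then $\ell(a^\star)\le\log(2An/N_b)\le\log(4An/(N_b+1))$. If $b\ne a^\star$ and $N_b=0$, then $\ell(a^\star)=\log(2A)+\log T$. Using $\min\{T,x+y\}\le x+\min\{T,y\}$ for $x,y\ge0$, we get

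$$
c_j(s,a^\star)\le(1/\beta+w)(1-f(a^\star))+\mathbb I\{b\ne a^\star\}\varphi(N_b).
$$

When $f(b)<1/2$, we have $\varphi(N_b)\le w\log(8A)$ and $1\le2(1-f(a^\star))$. Otherwise $1\le2f(b)$. Hence

$$
\mathbb I\{b\ne a^\star\}\varphi(N_b)\le2w\log(8A)\,(1-f(a^\star))+2\sum_{a\ne a^\star}f(a)\varphi(N_a).
$$

Let $N\sim{\rm Bin}(n-1,\beta)$. For $a\ne a^\star$, symmetry among the members and Assumption 1 give

$$
\mathbb E[f(a)\varphi(N_a)]=p(a)\,\mathbb E\,\varphi\big({\rm Bin}(n-1,1-p(a))\big)\le p(a)\,\mathbb E\varphi(N).
$$

We have $\mathbb E\frac1{N+1}=\frac{1-(1-\beta)^n}{n\beta}\le\frac1{n\beta}$ and $\Pr[N=0]\le2(1-\beta)^n$. By Jensen's inequality, $\mathbb E\varphi(N)\le w\log(4A/\beta)+2(1-\beta)^n\Lambda$. Since $\mathbb E[1-f(a^\star)]=\sum_{a\neq a^\star}p(a)=\delta(s)$, it follows that

$$
\mathbb E\,c_j(s,a^\star)\le\delta(s)\Big[\frac1\beta+w\Big(1+2\log(8A)+2\log\frac{4A}\beta\Big)+4(1-\beta)^n\Lambda\Big].
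$$

As $A/\beta\ge4$, we have $1\le\log(A/\beta)$ and $\log(8A)\le\log(4A/\beta)\le2\log(A/\beta)$. The coefficient of $w$ is thus at most $9\log(A/\beta)$. In step 3, $\Phi(n)=1/\beta+w\log(A/\beta)+(1-\beta)^n\Lambda$, which proves the claim. ∎

**Proof of Lemma 3.** The idea is that each departure from the expert can be blamed on one half, while the other half remains independent of that event.

Let $V_{j,t}(s)$ be the expected $c_j$-cost of following the expert from state $s$ at time $t$, given the ensemble. It depends only on half $j$. Put $V_t=V_{1,t}+V_{2,t}$.

Suppose $\hat\pi$ plays $a\ne\pi^\star(s)$ at $(t,s)$. Costs are nonnegative and $\hat\pi$ is optimal from $(t,s)$, so both $c(s,a)$ and $c(s,\pi^\star(s))$ are at most $V_t(s)$. One of these two actions differs from $b_1(s)$, and so costs at least $\min\{T,w\log2\}$. In step 3 we have $w\le T$. Therefore $V_t(s)\ge w/2$.

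Write $\tau^\star=(s_t^\star,a_t^\star)_{t\le T}$, and define

$$
H_j=\Big\{\max_tV_{j,t}(s_t^\star)\ge w/4\Big\}.
$$

This event is determined by $\omega$ and half $j$. Outside $H_1\cup H_2$, the previous paragraph and induction on $t$ give $\hat\tau=\tau^\star$, so $M(\hat\tau)=0$. Lemma 1 then implies

$$
M(\hat\tau)\le2c(\hat\tau)+\mathbb I_{H_1}Y_1+\mathbb I_{H_2}Y_2.
$$

Given half $j$, the process $\sum_{r<t}c_j(s_r^\star,a_r^\star)+V_{j,t}(s_t^\star)$ is a nonnegative martingale with respect to the expert's history. Applying the maximal inequality and averaging over half $j$ gives $\Pr[H_j]\le4\,\mathbb Ec_j(\tau^\star)/w$. Thus

$$
\mathbb E[\mathbb I_{H_j}Y_j]\le2w\Pr[H_j]\le8\,\mathbb Ec_j(\tau^\star).
$$

Finally, $\mathbb Ec(\hat\tau)\le\mathbb Ec(\tau^\star)$ by optimality. Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** If the algorithm stops at step 2, then $\Phi(n)\ge T$ and (1) applies. Otherwise $\tau^\star$ is independent of the ensemble, so Lemma 2 gives $\mathbb Ec(\tau^\star)\le18\,\Phi(n)\epsilon T$. Apply Lemma 3, and then Theorem 1. ∎

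**Proof of Proposition 1.** Suppose the algorithm stops at step 2. Then either $1/\beta\ge T$ or $T<1/\beta+w\log(AT)$, and (1) suffices.

Now suppose it reaches step 3. At every state, $\ell_j\le\log(2AT)$, and $b_j(s)\ne\pi^\star(s)$ implies $1\le2(1-f_j(\pi^\star(s)|s))$. Therefore

$$
\mathbb Ec_j(s,\pi^\star(s))\le\delta(s)\big(1/\beta+w+2w\log(2AT)\big)\le\delta(s)\big(1/\beta+3w\log(2AT)\big).
$$

Lemma 3 gives $\mathbb EM(\hat\tau)\le(20/\beta+60w\log(2AT))\,\epsilon T$.

Mistakes that $M$ does not count occur only on the set $\mathcal U_0\subseteq\mathcal U$ where Assumption 1 fails. On this set $\delta(s)\ge1/2$. Their expected frequency is therefore at most $\alpha(\mathcal U)\,d_{\pi^\star}(\mathcal U_0)\le2\alpha(\mathcal U)\epsilon$. ∎

### A.2 Lower Bound

We use a fixed deterministic MDP with a random expert and a random $\mu$.

The agent starts in a *gate*, which is a tree with $K$ exits that every trajectory leaves within $D$ steps. Exit $k$ leads to *corridor* $k$, a chain of $L$ states in which all actions advance. Every corridor ends in an absorbing state where the expert and all members play action 1. We require $D+L\le T$ and $L\le mB$ for an integer $B$, and we cut each corridor into at most $B$ blocks of at most $m$ states.

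Draw $I$ uniformly from $\{1,\dots,K\}$. For each block, draw independent uniform labels $y,z\in\{1,2\}$. These draws determine the instance as follows.

- The expert takes exit $I$. It plays 1 at gate states off its route, and plays $y$ throughout each block.
- In corridor $I$, all members copy the expert.
- In every other corridor, independently for each block, a member plays $z$ throughout the block with probability $1-\beta$, and plays $3-z$ throughout otherwise.
- In the gate, a member's votes are independent across states and independent of its corridor votes. Their laws, given below, satisfy Assumption 1 and depend on the instance only through $I$.

Assumption 1 holds in the corridors because $\beta\le1-\beta$. For Assumption 2, put the $i$-th state of each block in class $i$, and all other steps in class 1.

**Lemma 4.** *Let $\rho=(1-\beta)^E+\beta^E$, and suppose $K\ge2\rho^{-B}$. Let $F$ be an event determined by the gate votes. Suppose that neither $\theta=\Pr[F\mid I]>0$ nor the law of the gate votes given $F$ and $I$ depends on $I$. If $0<\epsilon T\le\eta$ in every instance, then*

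$$
\kappa^\star(E)\ge\frac{\theta L}{4\eta}.
$$

*Proof.* Condition on $F$. Let $P_k$ be the law of all votes given $I=k$. Let $Q$ be the same law, except that every corridor is generated by the third rule above.

On a block of corridor $k$, each of the two unanimous outcomes has probability $1/2$ under $P_k$ and $\rho/2$ under $Q$. Blocks are independent, and all remaining votes have the same law under both. Hence $P_k\le\rho^{-B}Q$.

The agent's trajectory is a randomized function of the votes, and so is the exit $\hat I$ that it takes. Thus

$$
\Pr[\hat I=I\mid F]=\frac1K\sum_kP_k[\hat I=k]\le\frac{\rho^{-B}}K\sum_kQ[\hat I=k]\le\frac12.
$$

Given $I$, the labels $y$ in the other corridors are uniform and independent of all votes. In such a corridor the agent makes at least $L/2$ mistakes on average. Some instance therefore has at least $\theta L/4$ expected mistakes. ∎

Since $1-\beta\ge4^{-\beta}$ on $[0,1/2]$, the condition on $K$ holds whenever

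$$
\log_2K\ge1+2\beta EB.\tag{5}
$$

**Proof of Theorem 3.** We write $\gtrsim$ for inequality up to a universal constant. The *simple gate* has one state and $K=2$. Action 1 takes exit 1 and all other actions take exit 2. Members vote uniformly on $\{1,2\}$, and the expert plays $I$.

*One member.* Here $\rho=1$. Apply Lemma 4 with the simple gate, $L=B=T-1$, $F$ the sure event, and $\eta=1/2$. This gives $\kappa^\star(1)\ge(T-1)/2$.

For general $E$, we prove three bounds.

**(a) $\kappa^\star(E)\gtrsim\min\{T,1/\beta\}$.**

Use the simple gate with $L=\min\{T-1,\lfloor1/\beta\rfloor\}$, but change the rules in the corridors. At every corridor state, members independently play 1 with probability $1-\beta$ and 2 otherwise. The expert plays 1 in corridor $I$, and independent uniform labels from $\{1,2\}$ in the other corridor.

Both assumptions hold, and $\epsilon T=1/2+\beta L\le3/2$. The votes are independent of the expert, so any planner averages at least $L/4$ mistakes. Hence $\kappa^\star(E)\ge L/6$.

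Since $\Phi(E)\le2T$, bound (a) proves the theorem when $\beta T\le8$. From now on assume $\beta T>8$, so that $T>16$.

**(b) $\kappa^\star(E)\gtrsim\min\{T,\ m\log(A/\beta)/(\beta E)\}$.**

A *comb* is a chain of $r=\lfloor1/\beta\rfloor$ states. Action 1 advances, and every other action at every state takes its own exit. At the last state, action 1 also takes its own exit. The number of exits is

$$
k=r(A-1)+1\ge\frac A{4\beta}+1\ge\sqrt{A/\beta}\ge2.
$$

Let the gate be a tree of combs with $d$ levels, so that $K=k^d$ and $D=dr$. At each gate state, members play 1 with probability $1-\beta$ and 2 otherwise. These votes do not depend on $I$, so we take $F$ to be the sure event. Each comb on the expert's route contributes at most $r\beta+1\le2$ to $\epsilon T$, so we take $\eta=2d$.

Put $x=\log_2k/(\beta E)\ge\log(A/\beta)/(2\beta E)$. It suffices to show $\kappa^\star(E)\gtrsim\min\{T,mx\}$. Since $\log_2k\ge1$, condition (5) holds if $(d-1)x\ge2B$.

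- Suppose $x\ge2$. Take $d=2$, $B=\lfloor x/2\rfloor$ and $L=\min\{mB,\lfloor T/2\rfloor\}$. Then $D\le2/\beta<T/2$, and Lemma 4 gives $\kappa^\star(E)\ge L/16\gtrsim\min\{T,mx\}$.
- Suppose $x<2$ and $mx\le12/\beta$. Then (a) suffices.
- Suppose $x<2$ and $mx>12/\beta$. Take $B=1$, $d=1+\lceil2/x\rceil\le6/x$ and $L=\min\{m,\lfloor T/2\rfloor\}\ge m/3$. Then $D\le6/(x\beta)<m/2\le T/2$, and Lemma 4 gives $\kappa^\star(E)\ge L/(8d)\ge mx/144$.

**(c) $\kappa^\star(E)\gtrsim(1-\beta)^E\min\{T,\ m\log T/(\beta E)\}$.**

Let the gate be a chain of $K=\lfloor T/2\rfloor$ states. At state $i<K$, action 1 advances and all other actions take exit $i$. At state $K$, all actions take exit $K$.

The expert plays 2 at gate state $I$ and 1 at the others. Members play 1 at every gate state except $I$, where they play 1 with probability $1-\beta$ and 2 otherwise. Thus $\epsilon T=1-\beta$, and we take $\eta=1$. Let $F$ be the event that all gate votes are 1. It meets the conditions of Lemma 4 with $\theta=(1-\beta)^E$.

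Put $x=(\log_2K-1)/(2\beta E)$. Since $K\ge8$ and $K^2\ge T$, we have $x\ge\log T/(6\beta E)$.

- Suppose $x\ge1$. Take $B=\lfloor x\rfloor$ and $L=\min\{mB,K\}$. Then (5) holds, and Lemma 4 gives $\kappa^\star(E)\ge\theta L/4$, which implies (c).
- Suppose $x<1$. The right side of (c) is then at most $6m(1-\beta)^E\le6\min\{T,m/(\beta E)\}$, so (b) suffices.

The right sides of (a), (b) and (c) sum to at least $\Phi(E)$. ∎

Giving the planner $N$ expert trajectories changes this bound by at most a factor of two. Start in the gate with probability $1/(2N)$, and in the absorbing state otherwise. This scales $\epsilon$ and the mistakes equally. With probability at least $1/2$, the trajectories then contain only the absorbing state.

**Proof of Corollary 1.** For fixed $\beta$, both $\Phi(1)$ and $\Phi(2)$ are $\Theta(\min\{T,m\log(AT)\})$. Part 1 follows from (1) and Theorems 2 and 3.

For part 2, suppose $n\ge m\log A+\beta^{-1}\log\log T$. Then $(1-\beta)^n\log T\le1$ and $m\log A\le n$, so $\Phi(n)$ is bounded by a function of $\beta$. Theorem 2 gives sufficiency.

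Conversely, $\kappa^\star(E)\le k_0$ implies $\Phi(E)\le k_1$, where $k_1=k_0/c_0$. For $T>k_1$, the first term of $\Phi$ forces $E\ge(m\log A)/k_1$. The second term is at least $2^{-E}(\log T)/E\ge4^{-E}\log T$, which forces $E\ge\log_4((\log T)/k_1)$. ∎

## B Importance of the Selection Charge

We show that two simpler objectives fall short of Theorem 2, even when $m=1$ and $\beta=1/2$. In both constructions, random votes are independent across states. All actions advance along a corridor, and corridors end in an absorbing state where everyone plays 1.

The first objective is the one analyzed by Brantley et al. (2020):

$$
J_{\rm alg}(\pi)=J_{\rm BC}(\pi)+\mathbb E_{s\sim d_\pi,\,a\sim\pi(\cdot|s)}\big[f(a|s)(1-f(a|s))\big],
$$

where $f$ is the vote fraction in the whole ensemble. The next result concerns this unclipped objective with deterministic members.

**Proposition 2.** *Fix $A>E\ge2$. For all large $T$, there is an instance on which minimizing $J_{\rm alg}$ gives $\mathbb EJ_{\exp}(\hat\pi)=\Omega_A(T)\,\epsilon$, whereas Algorithm 1 gives $O(\log(AT))\,\epsilon$.*

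*Proof.* From the initial state, action 1 enters a short corridor of length $L$. All other actions enter a long corridor of length $T-1$. The expert always plays 1. Members play 1 at the initial state, and vote uniformly over all $A$ actions in both corridors. Thus $\epsilon T\le L$.

Let $\Sigma$ be the total variance of action 1 along the short corridor. It is a sum of $L$ bounded i.i.d. terms with positive mean. Choose $L$, depending only on $A$, so that $\Pr[\Sigma>1]\ge1/2$.

Suppose a policy enters the short corridor with probability $x$. At a state of that corridor, a deviation adds 1 to $TJ_{\rm BC}$, which exceeds any variance saved. Hence

$$
TJ_{\rm alg}\ge(1-x)+x\Sigma+(1-x)\Sigma',
$$

where $\Sigma'$ is the policy's expected total variance along the long corridor. The value 1 is attainable with $x=0$: since $A>E$, every state has an action with no votes, and so with zero variance.

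When $\Sigma>1$, every minimizer therefore has $x=0$ and $\Sigma'=0$. It errs at each state of the long corridor where action 1 has positive variance. Independently of $\Sigma$, each state is of this kind with probability at least $\frac2A(1-\frac1A)\ge\frac1A$. The expected number of mistakes is at least $(T-1)/(2A)$. The claim about Algorithm 1 follows from Theorem 2. ∎

The second objective keeps only the first term of our cost. It minimizes the expected total of $1-f(a|s)$, the average imitation loss against the members.

**Proposition 3.** *Let $A=2$, $E\ge2$ and $T\ge32$. There is an instance on which minimizing the cost $1-f(a|s)$ gives*

$$
\mathbb EJ_{\exp}(\hat\pi)\ge\frac1{180}\Big\lfloor\frac{\log_2\lfloor T/2\rfloor}E\Big\rfloor\,\epsilon.
$$

*Proof.* Put $K=\lfloor T/2\rfloor$ and $L=\lfloor(\log_2K)/E\rfloor$. We may assume $L\ge1$. Take a chain of $K$ states where the expert and all members play 1, which advances. At each of these states, action 2 enters a separate side corridor of length $L$. The chain ends in a final corridor of length 16. In all corridors, members vote uniformly and the expert has independent uniform labels. Thus $\epsilon T=8$.

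Each side corridor is unanimous at all of its states with probability $2^{-(E-1)L}\ge1/K$. So with probability at least $1-1/e$, some side route has total cost 1.

Independently, the cheapest route through the final corridor has cost in $[0,8]$. Its mean is at least $16\cdot\frac14(1-\frac1E)\ge2$, because $\min\{f,1-f\}\ge f(1-f)$. It therefore exceeds 1 with probability at least $1/7$.

When both events occur, the minimizer takes a side corridor, where it averages $L/2$ mistakes. For some choice of expert labels, the ratio $\mathbb EJ_{\exp}(\hat\pi)/\epsilon$ is thus at least $(1-1/e)L/112\ge L/180$. ∎

With two actions and $m=1$, averaging thus needs $\Omega(\log T)$ members to remove compounding error. Algorithm 1, which prices each departure by the ensemble's disagreement, needs only $O(\log\log T)$.
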